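# Nearly Tight Query Bounds for Gray-box Learning of Mealy Machine Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a synchronous network of Mealy machines, possibly with feedback, in which some components are known and only some wires can be observed. The unknown components are to be learned from output and equivalence queries on the whole network. Hypotheses are Mealy machines of size polynomial in the number $N$ of network states.

For every fixed topology, we express the cost of this task by a number $\Lambda$ that is read off from the hidden paths of the network. We give a learner that asks $O(\Lambda\log n)$ output queries and $O(n)$ equivalence queries, where $n$ bounds the sizes of the unknown components. A variant with $O(n\log n)$ equivalence queries runs in randomized polynomial time with an NP oracle.

Conversely, every deterministic learner needs $\Lambda/\mathrm{polylog}\,N$ queries in the worst case. This lower bound assumes that all components are reachable from the input, that their size bounds exceed a constant, and that those of the unknown components exceed a constant multiple of $\log N$. It extends to randomized learners when the unknown components share one size bound.

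## 1 Introduction

Model-based verification of an assembled system needs a model of every part. Usually, some parts come with a model and others do not, and the latter cannot be taken out and examined in isolation.

Active learning obtains models from experiments. A learner asks for the response of the system to an input word (an output query), or submits a conjectured model and receives a counterexample if it is wrong (an equivalence query). Over a fixed alphabet, Angluin's algorithm [2], as refined by Rivest and Schapire [23], learns an $N$-state system with $O(N^2+N\log\ell)$ queries, where $\ell$ is the length of the longest counterexample. For a network, $N$ is essentially the product of the sizes of all components, including the known ones.

Abel and Reineke [1] asked how knowledge of some components can reduce this cost, and named the problem *gray-box learning*. They treated a known machine that feeds an unknown machine $B$, and showed that $|B|$ equivalence queries suffice. They left open how to handle arbitrary topologies, how many output queries are needed, and what the computational complexity is.

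In this paper, we give nearly matching upper and lower bounds on the number of queries for arbitrary topologies. For each component with an observed output, multiply the sizes of all components that lie on unobserved paths from an unknown component to it. Then multiply once more by the size of the largest unknown component among them. The maximum of these products is $\Lambda$. With hypotheses of polynomial size, and under the assumptions listed in the abstract, the deterministic query complexity is $\Lambda$ up to a factor polylogarithmic in $N$.

For example, take an unknown machine with $n$ states and a known machine with $m$ states. If the known machine comes first, $\Lambda=n^2$. If it comes second, $\Lambda=mn^2$. Black-box learning costs about $m^2n^2$ in both cases. A chain of $k$ unknown machines has $\Lambda=n^{k+1}$, compared with $n^{2k}$.

## 2 Problem statement

In this section, we define networks and the learning problem, and then state our results.

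### 2.1 Basic notions

Mealy machines are finite, deterministic and completely specified. We write $M(w)$ for the output word of $M$ on the input word $w$. Further, $[p]=\{0,\dots,p-1\}$, and $\log$ has base 2.

**Definition 1 (Topology).** *A topology has components $1,\dots,r$, each marked* known *or* unknown, *and finitely many wires. Each wire has a finite alphabet containing $0$ and $1$. An* input wire *leads from the environment to a component. Every other wire leads from a component to a component or to the environment, and is marked* observed *or* hidden. *Wires to the environment are observed. A wire from component $d$ to a component $d'\le d$ is* backward.

**Definition 2 (Network).** *A network places a Mealy machine at each component. The machine reads the tuple of symbols on its incoming wires and writes a tuple on its outgoing wires. In each step, the components fire in the order $1,\dots,r$. A backward wire delivers the symbol written in the previous step (initially $0$). Every other wire delivers the symbol of the current step.*

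A network is itself a Mealy machine. Its input alphabet $I$ consists of the tuples on the input wires, and its output alphabet $O$ of the tuples on the observed wires. The serial composition of [1] is the case of two components joined by one hidden wire.

Each component $d$ has a size bound $s_d$, with $s_d\ge2$ if $d$ is unknown. Let $n$ be the largest bound of an unknown component, and let $\beta$ be the number of possible contents of the backward wires. A network within these bounds has at most $N=\beta\prod_d s_d$ states.

A *hidden path* is a directed path, possibly empty, that uses only hidden wires.

**Definition 3 (Region).** *A component is* clear *if no hidden path leads to it from an unknown component. It is* visible *if it has an observed outgoing wire. The* region *$R_c$ of a visible component $c$ is the set of components that are not clear and have a hidden path to $c$. Let $n_c$ be the largest bound of an unknown component in $R_c$, or $0$ if $R_c$ is empty. We set*
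$$W_c=\prod_{d\in R_c}s_d,\qquad \Lambda=\max_{c\text{ visible}} n_cW_c .$$

Clear components are known, and every non-empty region contains an unknown component.

Throughout, the topology and its alphabets are fixed, and constants may depend on them. We assume that $\Lambda>0$ and that every component can be reached from an input wire. Reachability is used only for the lower bound. Sums and products over $c$ range over the visible components.

### 2.2 The gray-box learning problem

The learner receives the topology, the size bounds and the known machines. The target $C$ is a network with these known machines that respects the bounds.

An output query on $w$ returns $C(w)$. An equivalence query on a Mealy machine $H$ either confirms that $H$ and $C$ are equivalent or returns an arbitrary word on which they differ. The learner must return machines for the unknown components that respect the bounds, make the network equivalent to $C$, and have minimum total size subject to this.

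As in the problem statement of [1], a hypothesis $H$ may be any Mealy machine over $I$ and $O$. Its size has to be taken into account: with hypotheses of unlimited size, the halving algorithm [18] learns every network with $O(n\log n)$ queries, but its hypotheses may be doubly exponentially large.

### 2.3 Results

**Theorem 1 (Upper bound).** *There is a deterministic learner that asks $O(\Lambda\log n)$ output queries and $O(n)$ equivalence queries, regardless of the lengths of the counterexamples. Its hypotheses have at most $(2N)^{r+1}$ states, and at most $2N$ states if only one component is visible.*

**Theorem 2 (Running time).** *There is a randomized learner with an NP oracle whose result is always correct and whose hypotheses obey the same size bounds. With probability at least $2/3$, it asks $O(\Lambda\log n)$ queries, of which $O(n\log n)$ are equivalence queries, and runs in time polynomial in $N$ and the length $\ell$ of the longest counterexample.*

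**Theorem 3 (Lower bound).** *For every topology there is a constant $\gamma$ with the following property. Let $S\ge N$, let all size bounds be at least $\gamma$, and let those of the unknown components be at least $\gamma\log S$. Then there are known machines for which every deterministic learner with hypotheses of at most $S$ states needs, in the worst case, at least*
$$\Lambda/(\log S)^{\gamma}-1$$
*queries in total. If all unknown components have the same bound, this also holds for randomized learners that succeed with probability at least $1/2$.*

The lower bound does not use the requirement that the result be of minimum size. Table 1 lists some values of $\Lambda$.

| Topology | $\Lambda$ | Order of $N^2$ |
|---|---|---|
| $U$ | $n^2$ | $n^2$ |
| $A\to U$ | $n^2$ | $m^2n^2$ |
| $U\to A$ | $mn^2$ | $m^2n^2$ |
| $A\to U\to A'$ | $mn^2$ | $m^4n^2$ |
| loop with $A\to U$ and $U\to A$ | $mn^2$ | $m^2n^2$ |
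| loop with $A\to U$ and $U\Rightarrow A$ | $n^2$ | $m^2n^2$ |
| $U_1\to\dots\to U_k$ | $n^{k+1}$ | $n^{2k}$ |
| $U_1\Rightarrow\dots\Rightarrow U_k$ | $n^2$ | $n^{2k}$ |

**Table 1.** Machines named $U$ are unknown with bound $n$, and those named $A$ are known with bound $m$. A wire $\to$ is hidden and a wire $\Rightarrow$ is observed. Chains have their input on the left and their output on the right. In the loops, both are attached to $A$.

**Corollary 1 (Dichotomy).** *With hypotheses of size polynomial in $N$, a topology can be learned with a number of queries polynomial in $n$ and $\log N$ if and only if no region contains a known component.*

*Proof.* If no region does, then $\Lambda\le n^{r+1}$ and Theorem 1 applies. Otherwise, give one known component in a region the bound $m$, and all other known components the bound $\gamma$. Give all unknown components the bound $\lceil a\log m\rceil$ for a sufficiently large constant $a$. For large $m$, Theorem 3 yields a lower bound of $m/\mathrm{polylog}\,m$, while $n$ and $\log N$ are $O(\log m)$. ∎

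## 3 Preliminaries

Observed wires cut a network into pieces that can be checked separately against a recorded run. This remains true when the pieces feed each other.

A *trace* on an input word lists, for each step, the input symbol and then one tuple of observed symbols for each visible component $c$, in increasing order of $c$. The place of this tuple is a *position of $c$*. Any sequence of this shape is a trace, whether or not a network produces it.

A *candidate* for $c$ assigns to each unknown $d\in R_c$ a machine with state set $[s_d]$ and initial state $0$. Smaller machines are padded with unreachable states. Let $\Theta_c$ be the set of candidates and $h_c=\ln|\Theta_c|$. Counting transition tables gives $h_c=O(n_c\log n_c)$, with $h_c=0$ if $R_c$ is empty.

Let $G_c$ consist of $R_c$ and all clear components. By Definition 3, $c\in G_c$, and every hidden wire that ends in $G_c$ also starts in $G_c$.

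**Definition 4 (Replay).** *The replay of $\theta\in\Theta_c$ on a trace runs the components in $G_c$, using $\theta$ for the unknown ones. It takes the symbols on hidden wires from this simulation, and those on input and observed wires from the trace. The observed tuple written by $c$ is its* prediction *for the corresponding position of $c$. The candidate is* consistent *with a prefix of a trace if all its predictions within that prefix are correct.*

Because of the firing order, a prediction depends only on the part of the trace before its position. Let $M$ be the product of the bounds of the clear components, and let $B_c=\beta W_c$. Note that $MB_c\le N$.

**Lemma 1.**

- *(a) The candidate for $c$ that occurs in $C$ is consistent with every trace of $C$.*
- *(b) If two prefixes of traces first differ at a position of $c$, no candidate for $c$ is consistent with both.*
- *(c) After a trace $\tau$, the state of the replay of $\theta\in\Theta_c$ is a pair $(a(\tau),b_\theta(\tau))$. The first entry takes at most $M$ values and depends on neither $c$ nor $\theta$. The second takes at most $B_c$ values.*

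*Proof.* For (a), induction over the firings shows that the replay copies the run of $C$ on $G_c$. For (b), the candidate makes the same prediction at the position in question.

For (c), let $a$ be the tuple of states of the clear components. Let $b_\theta$ consist of the states of the components in $R_c$ and the contents of the backward wires into $G_c$. Clear components are known, and they read only symbols from the trace and hidden wires from other clear components. So $a$ depends on the trace alone. ∎

## 4 Approach

Our learner keeps the consistent candidates of every region and lets them vote. As long as the vote on some word is not almost unanimous, it asks an output query. Otherwise, it submits the outcome of the vote as its hypothesis. This rule for choosing between the two kinds of queries is due to Bshouty et al. [8].

The difficulty is that the outcome of a vote among automata may need a huge automaton. We show that this cannot happen once the dissent within each region is at most $1/(4B_c)$. This threshold does not involve any component outside the region.

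### 4.1 Plurality traces

Fix a probability distribution $\mu_c$ on each $\Theta_c$.

**Definition 5 (Plurality trace).** *The trace $\tau(w)$ on $w$ is built from left to right. At a position of $c$, it takes the tuple that maximizes the $\mu_c$-mass of the candidates consistent with the resulting prefix. Ties are broken in a fixed order. We write $f(w)$ for the output word of $\tau(w)$.*

The trace $\tau(u)$ is a prefix of $\tau(uv)$. We denote the remainder by $\tau_u(v)$, and call the function $\tau_u$ a *residual*. Let $\varepsilon_c=1/(4B_c)$.

**Definition 6 (Doubtful word).** *A word $w$ is doubtful if, for some $c$, the candidates inconsistent with $\tau(w)$ have $\mu_c$-mass greater than $\varepsilon_c$.*

**Lemma 2.** *Let $\tau'$ be the trace of $C$ on $w$.*

- *(a) If $\tau'\ne\tau(w)$, then for some $c$ the candidates consistent with $\tau'$ have mass at most $1/2$. If moreover $w$ is not doubtful, they have mass at most $\varepsilon_c$.*
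- *(b) If $w$ is doubtful, then for some $c$ the candidates consistent with $\tau'$ have mass less than $1-\varepsilon_c$.*

*Proof.* For (a), let the first difference be at a position of $c$, and cut both traces after it. By Lemma 1(b), the two prefixes are consistent with disjoint sets of candidates. The set for $\tau(w)$ has at least as much mass as the other, and it has mass at least $1-\varepsilon_c$ if $w$ is not doubtful.

Part (b) follows from Definition 6 if $\tau'=\tau(w)$, and from (a) otherwise. ∎

### 4.2 The size of the hypothesis

A set $P$ of words is *$L$-separated* if for all distinct $u,u'\in P$ there is a word $v$ with $|v|\le L$ and $\tau_u(v)\ne\tau_{u'}(v)$.

A difference at a position of $c$ need not be caused by the state of $R_c$, because the region may have received different observed inputs. Only the first difference between two continuations can be attributed to a region. We therefore look for many words whose first differences all belong to the same component.

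**Definition 7 ($c$-tree).** *A $c$-tree on a set $Z$ of words is a rooted tree with leaf set $Z$. Each inner node has at least two children and is labeled with a word of length at most $L$. If the lowest common ancestor of two distinct leaves $u,u'$ has label $v$, then $\tau_u(v)$ and $\tau_{u'}(v)$ differ, and their first difference is at a position of $c$.*

Let $\omega_c(P)$ be the largest size of a subset of $P$ that has a $c$-tree.

**Lemma 3.** *Every finite non-empty $L$-separated set $P$ satisfies $|P|\le\prod_c\omega_c(P)$.*

*Proof.* We use induction on $|P|$; the case $|P|=1$ is immediate. Otherwise, choose $v$ with $|v|\le L$ such that the sequences $\tau_u(v)$, $u\in P$, are not all equal. The first position at which they are not all equal belongs to some component $c$. Split $P$ into $P_1,\dots,P_k$, $k\ge2$, according to the tuple at this position.

Joining $c$-trees for the parts under a new root labeled $v$ shows that $\omega_c(P)\ge\sum_i\omega_c(P_i)$. For $c'\neq c$ we have $\omega_{c'}(P)\ge\omega_{c'}(P_i)$. Hence
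$$\prod_{c'}\omega_{c'}(P)\ \ge\ \sum_i\prod_{c'}\omega_{c'}(P_i)\ \ge\ \sum_i|P_i|=|P|.\qquad∎$$

Put $S_0=M\prod_c 2B_c$. Then $S_0\le(2N)^{r+1}$, and $S_0\le 2N$ if only one component is visible.

**Lemma 4.** *Let $P$ be finite and $L$-separated, and suppose that no word $uv$ with $u\in P$ and $|v|\le L$ is doubtful. Then $|P|\le S_0$.*

*Proof.* Suppose that $|P|>S_0$. Then more than $\prod_c2B_c$ words $u\in P$ have the same value $a(\tau(u))$. By Lemma 3, for some $c$, more than $2B_c$ of them have a $c$-tree. Deleting leaves and suppressing nodes with one child gives a $c$-tree on a set $Z$ of exactly $2B_c$ such words. It has at most $2B_c-1$ inner nodes.

Say that $\theta\in\Theta_c$ *fits* $u\in Z$ if it is consistent with $\tau(uv)$ for every label $v$ on the path from the root to $u$. A candidate drawn from $\mu_c$ fails to fit a given $u$ with probability at most $(2B_c-1)\varepsilon_c<1/2$. So some $\theta$ fits more than $B_c$ words of $Z$.

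By Lemma 1(c), two of these words, $u$ and $u'$, leave the replay of $\theta$ in the same state. Let $v$ label their lowest common ancestor. The continuations $\tau_u(v)$ and $\tau_{u'}(v)$ agree up to some position of $c$ and differ there. The replay makes the same prediction at this position in both cases. One of the two predictions is wrong, although $\theta$ fits both words. This is a contradiction. ∎

**Corollary 2.** *If no word is doubtful, then $f$ is computed by a Mealy machine with at most $S_0$ states.*

*Proof.* Any finite set of words with distinct residuals is $L$-separated for some $L$. So there are at most $S_0$ residuals, and they serve as the states. ∎

### 4.3 Inference algorithm

Algorithm 1: Learning by regional votes

```
V_c ← Θ_c for every visible c
loop
    μ_c ← uniform distribution on V_c, for every c
    if some word is doubtful then
        w ← a doubtful word
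    else
        H ← minimal Mealy machine for f
        if the equivalence query on H succeeds then
            return smallest machines, within the bounds,
                   that make the network equivalent to H
        w ← the counterexample
    ask an output query on w
    remove from every V_c the candidates inconsistent with its trace
```

All steps are effective. Running all replays in parallel, each with a flag that records an inconsistency, gives a finite automaton that computes $f$ and recognizes the doubtful words. The final minimization is a finite search and needs no queries.

*Proof of Theorem 1.* By Lemma 1(a), no $V_c$ ever becomes empty. By Lemma 2, every output query shrinks some $V_c$ to at most $1-\varepsilon_c$ times its size. For a given $c$, this happens at most $h_c/\varepsilon_c$ times. The number of output queries is therefore at most
$$\sum_c 4B_ch_c=O(\Lambda\log n).$$

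After a failed equivalence query, some $V_c$ shrinks to at most $\varepsilon_c$ times its size. Since $B_c\ge n_c$, the number of failed equivalence queries is at most
$$\sum_c h_c/\ln(1/\varepsilon_c)=O(n).$$

So the algorithm terminates. Its result is correct because the last hypothesis was confirmed. Corollary 2 bounds the sizes of the hypotheses. ∎

The argument remains valid for smaller thresholds. Taking $\varepsilon_c=\min\{1/(4B_c),\,e^{-rh_c/(n-1)}\}$ gives at most $n$ equivalence queries and $O(\Lambda\log n)+n^{O(1)}$ output queries. The bound of [1] on the number of equivalence queries thus holds in every topology, with hypotheses of at most $S_0$ states.

## 5 Implementation

In this section, we prove Theorem 2. Like the SAT-based algorithm of [1], the implementation solves NP problems. This is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, since finding a smallest tail of a serial composition is NP-hard even when both machines are given [16].

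### 5.1 Sampling the candidates

We represent $V_c$ by the traces recorded so far, so that membership in $V_c$ can be checked in polynomial time. Following Bshouty et al. [7], we let a random sample vote. We use the theorem of Bellare, Goldreich and Petrank [5] that, with an NP oracle, an exactly uniform witness of a satisfiable instance of an NP relation can be generated in expected polynomial time.

The learner maintains a length bound $L$, initially $2N$. In iteration $j$, it lets $\mu_c$ be the empirical distribution of $O(N^2(L+S_0+\log j))$ fresh uniform samples from $V_c$.

Call the samples *accurate* if, for every $c$ and every trace of at most $L+S_0$ steps, the $\mu_c$-mass of the consistent candidates is within $\varepsilon_c/2$ of their fraction in $V_c$. There are $2^{O(L+S_0)}$ such traces. By Hoeffding's inequality, with a suitable constant in the sample size, iteration $j$ is inaccurate with probability at most $1/(12j^2)$. So with probability at least $5/6$, all iterations are accurate. We assume this when counting queries.

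The function $f$ and the property of being doubtful can now be evaluated in polynomial time. We use the oracle to search for a doubtful word of length at most $L+S_0$. If there is one, we query it. By Lemma 2(b), this removes at least an $\varepsilon_c/2$ fraction of some $V_c$.

### 5.2 Constructing the hypothesis

If there is no such word, we learn $f$ internally, using the variant of $L^*$ by Maler and Pnueli [19]. This involves no queries to $C$.

Keep a prefix-closed set $P$, initially containing the empty word, and a suffix-closed set $E\supseteq I$ of words of length at most $L$. The row of a word $u$ is $(\tau_u(v))_{v\in E}$. Add a one-symbol extension of a word in $P$ to $P$ whenever its row is new. When no row is new, the table defines a machine $H$ with state set $P$.

Use the oracle to find a word of length at most $L$ on which $H$ and $f$ differ, and add its suffixes to $E$. This creates a new row. Otherwise, $H$ would be unchanged and, by induction on the length of the suffixes, would agree with $f$ on that word.

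The set $P$ is always $L$-separated. If it reached $S_0+1$ elements, all of them would have length at most $S_0$, contradicting Lemma 4. So in polynomial time we obtain a machine $H$ with at most $S_0$ states that agrees with $f$ on all words of length at most $L$. We submit $H$.

If the query succeeds, the oracle also performs the final minimization, since equivalence of a given network with $H$ can be checked in polynomial time.

### 5.3 Handling counterexamples

We ask an output query on every counterexample $w$. If $|w|\le L$, then Lemma 2(a) shows that at most a fraction $3\varepsilon_c/2\le3/8$ of some $V_c$ survives. If $|w|>L$, we also replace $L$ by $|w|^2$. Such a long counterexample might remove few candidates. We show that this happens rarely.

Let $L_{\max}=S_0\prod_c(2N)^{|\Theta_c|}$. Consider the automaton that runs $H$ and replays all candidates on the trace of $H$, each with an inconsistency flag. It has at most $L_{\max}$ states. So for every $w$ there is a word $w'$ of length at most $L_{\max}$ such that the traces of $H$ on $w$ and on $w'$ are consistent with the same candidates.

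Suppose that $L\ge L_{\max}$. Then the trace of $H$ on $w'$ is $\tau(w')$, and $w'$ is not doubtful. Thus at least a fraction $1-3\varepsilon_c/2$ of every $V_c$ is consistent with the trace of $H$ on $w$. By Lemma 1(b), the true trace again leaves at most $3/8$ of some $V_c$.

A counterexample can therefore fail to make this progress only while $L<L_{\max}$, and then it at least squares $L$. Since $L$ starts at $2N$, this happens at most
$$1+\log\Big(r+1+\sum_c|\Theta_c|\Big)=O\big(\max_c h_c\big)$$
times.

In total, there are $O(\sum_c h_c)=O(n\log n)$ equivalence queries and $O(\sum_cB_ch_c)=O(\Lambda\log n)$ output queries. We always have $L\le\max\{2N,\ell^2\}$, so each iteration takes expected time polynomial in $N$ and $\ell$. Applying Markov's inequality to iteration $j$ with failure probability $1/(12j^2)$ completes the proof of Theorem 2. ∎

## 6 Lower bounds

In this section, we prove Theorem 3. We make the components of one region compare two strings by a joint fingerprint that uses nearly all of their states. The comparison errs with probability about $1/W_c$. No hypothesis with $S$ states compares the strings exactly, so the teacher can keep returning counterexamples that reveal almost nothing. We then arrange that the learner cannot finish before about $n_c$ errors have occurred.

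### 6.1 A family of tests

Let $\lambda=\lfloor\log S\rfloor+1$, so that $2^\lambda>S\ge N$. Fix a visible component $c$ with $n_cW_c=\Lambda$, and call one of its observed outgoing wires the *result wire*. Let $\kappa$ be a sufficiently large constant, and let $\gamma$ be sufficiently large compared with $\kappa$ and $r$.

A component $d\in R_c$ is a *worker* if $s_d\ge8\kappa\lambda$. All unknown components of $R_c$ are workers. For a worker $d$, let $q_d\ge8$ be the largest power of two not exceeding $s_d/(\kappa\lambda)$.

Let $k$ be the number of workers and $q$ the product of their $q_d$. Let $p$ and $p^*$ be the smallest and the largest $q_d$ of an unknown worker. Then
$$q\ge W_c/(8\kappa\lambda)^r,\qquad p^*\ge n_c/(2\kappa\lambda).\tag{1}$$

**Lemma 5.** *For each worker $d$, there are permutations $\sigma^d_{t,b}$ of $[q_d]$, for $1\le t\le\lambda$ and $b\in\{0,1\}$, with the following property. For $x\in\{0,1\}^\lambda$, let $g^d_x=\sigma^d_{\lambda,x_\lambda}\circ\dots\circ\sigma^d_{1,x_1}$. If $x\ne y$, then $g^d_x$ and $g^d_y$ agree on at most $2\lambda$ points.*

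*Proof.* Choose the permutations independently and uniformly. If $x_t\ne y_t$, then $\sigma^d_{t,x_t}$ occurs once in $g^d_x$ and not in $g^d_y$. So $(g^d_y)^{-1}g^d_x$ is uniform, and it has more than $2\lambda$ fixed points with probability at most $1/(2\lambda+1)!\le4^{-\lambda}$. There are fewer than $4^\lambda$ pairs $x\neq y$. ∎

We fix these permutations. The learner may know them.

**Definition 8 (Keys and tests).** *A* key *$K$ consists of a map $K_d:[p]\to[q_d]$ for each worker $d$, which is injective if $d$ is unknown. A* test *is a tuple $(i,x,y,j)$ with $i,j\in[p]$ and $x,y\in\{0,1\}^\lambda$. We define Boolean functions on tests by*
$$F_K(i,x,y,j)=1\iff g^d_x(K_d(i))=g^d_y(K_d(j))\text{ for all workers }d,$$
$$F_0(i,x,y,j)=1\iff x=y\text{ and }i=j.$$
*A test is a* hit *if $F_K$ and $F_0$ differ on it.*

At least one $K_d$ is injective, so tests with $x=y$ are never hits. On a hit, $F_K=1$ and $F_0=0$. Put $\rho=(4\lambda)^k/q$.

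**Lemma 6.** *Choose $K$ uniformly, and condition on all its values on a set $D\subseteq[p]$ with $|D|<p/2$. A test $(i,x,y,j)$ with $\{i,j\}\not\subseteq D$ is a hit with probability at most $\rho$.*

*Proof.* We may assume that $x\ne y$ and, by symmetry, that $i\notin D$. If $j\ne i$, condition also on the values at $j$. The values $K_d(i)$ are then independent, and each is uniform on at least $q_d/2$ points. The equation for $d$ has one solution if $j\ne i$, and at most $2\lambda$ solutions if $j=i$. It thus holds with probability at most $4\lambda/q_d$. ∎

### 6.2 Realizing the tests in the network

For a set $X$ of tests, let $F_{K,X}$ be $0$ on $X$ and equal to $F_K$ elsewhere.

**Lemma 7.** *There are known machines, a partial map $z$ from input words to tests, and input words $\alpha(i,x)$ and $\alpha'(y,j)$ with the following property. For every key $K$ and every set $X$ of at most $p^*$ tests, there is a network $C_{K,X}$ with these known machines, within the size bounds, such that:*

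- *(a) $C_{K,X}(w)$ is a fixed function of $w$ and, if $z(w)$ is defined, of the bit $F_{K,X}(z(w))$.*
- *(b) For $w=\alpha(i,x)\alpha'(y,j)$, we have $z(w)=(i,x,y,j)$, and the last symbol on the result wire is $F_{K,X}(i,x,y,j)$.*

*Proof.* Every known worker is reached by a hidden path from some unknown component. Fix one such component as its *supplier*. The supplier lies in $R_c$ and is therefore a worker.

*Programs.* We first describe the workers in terms of *rounds*. In each round, a worker receives one data bit. The data bits spell out $i$, $x$, the reverse of $y$, and $j$, with some idle rounds whose data bits are ignored. Worker $d$ has a round counter, a register with values in $[q_d]$, and a rejection flag.

1. Each unknown worker reads $i$ into its register.
2. During idle rounds, the supplier of each known worker $d$ sends it the bits of $K_d(i)$, which $d$ stores in its register. Then each unknown worker $d$ replaces $i$ by $K_d(i)$.
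3. On the bits $x_1,\dots,x_\lambda$, each worker applies $\sigma^d_{t,x_t}$ to its register. On the bits $y_\lambda,\dots,y_1$, it applies $(\sigma^d_{t,y_t})^{-1}$. The register now holds $(g^d_y)^{-1}g^d_x(K_d(i))$.
4. Each unknown worker $d$ replaces its register value by the preimage $j_d$ under $K_d$. If there is none, it rejects and sets $j_d=0$. During idle rounds, the supplier $d'$ of each known worker $d$ sends the bits of $K_d(j_{d'})$. Worker $d$ compares them with its register and rejects on a mismatch.
5. Each unknown worker compares $j_d$ with the incoming bits of $j$ and rejects on a mismatch.
6. In one final idle round, each worker that has not rejected reports $1$. In all earlier and later rounds, workers report $0$.

No unknown worker rejects exactly when the equations of Definition 8 hold for all unknown workers. In that case, every supplier has $j_{d'}=j$, and step 4 checks the remaining equations. So all workers report $1$ if and only if $F_K(i,x,y,j)=1$.

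Since $p,q\le N<2^\lambda$, there are $O(\lambda)$ rounds, and the program of $d$ has $O(\lambda q_d)$ states. The key appears only in the transition tables of unknown workers.

*Exceptions.* Choose an unknown worker with $q_d=p^*$. Its program state is determined by the round number and the non-idle data bits received. Add to it a prefix tree for the tests in $X$, in which an idle round is a single edge. This takes $O(\lambda p^*)$ additional states.

The worker starts at the root. Inside the tree, it sends what its ordinary program would send. On leaving the tree, it enters the corresponding ordinary state. If it completes a test in $X$, it reports $0$.

*Routing.* For each worker, fix a path to it from an input wire and a hidden path from it to $c$. For each known worker, also fix a hidden path from its supplier.

A round consists of a constant number of steps. It follows a fixed schedule that moves one bit at a time across one wire, allowing two steps per wire so that delays do not matter. Wires carry $0$ when they are not in use. The schedule has four parts:

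- For each worker, a symbol is read from its input wire and forwarded to it as its data bit. Symbols other than $0$ count as $1$.
- Each known worker is sent one bit from its supplier.
- Each worker sends its report and a copy of its data bit to $c$.
- In the last step, $c$ writes $1$ on the result wire if all reports of this round are $1$ and the copies have agreed in every round so far. Otherwise, it writes $0$.

Routing needs a step counter and a constant number of bits per component. So a worker has at most $\kappa\lambda q_d\le s_d$ states, and every other component has at most $\gamma$ states.

Define $z(w)$ if $w$ is long enough to complete the program and gives all workers the same data bit in each of its rounds. In that case, $z(w)$ is the test spelled by these bits. Key bits and reports travel only on hidden wires. Observed wires carry only zeros, data bits and the result. This proves (a).

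For (b), hold all input wires at the current data bit throughout each round, using $0$ in idle rounds. Cut the resulting word after the round for $x_\lambda$. ∎

We call $\alpha(i,x)\alpha'(y,j)$ the *encoding* of the test $(i,x,y,j)$.

**Lemma 8.** *For every machine $H$ with at most $S$ states and every $i\in[p]$, there is a test $(i,x,y,i)$ on whose encoding the last result symbol of $H$ differs from $F_0(i,x,y,i)$.*

*Proof.* Since $2^\lambda>S$, there are $x\ne y$ such that $\alpha(i,x)$ and $\alpha(i,y)$ lead $H$ to the same state. So $H$ gives the same result on $(i,x,y,i)$ and $(i,y,y,i)$, whereas $F_0$ gives $0$ and $1$. ∎

### 6.3 Proof of Theorem 3

Consider a learner that asks at most $Q$ queries. Its result is a network with at most $N\le S$ states. We treat it as one further equivalence query, which must succeed.

*Deterministic learners.* Suppose that $Q+1\le p^*/\rho$. Answer output queries by the function in Lemma 7(a), with $F_0$ in place of $F_{K,X}$. Answer equivalence queries with the encoding of a test from Lemma 8.

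The first $Q+1$ answers involve at most $Q+1$ tests, and these tests do not depend on any key. By Lemma 6 with $D=\emptyset$, some key $K$ has at most $\rho(Q+1)\le p^*$ hits among them. Let $X$ be the set of these hits.

Then $F_{K,X}$ agrees with $F_0$ on all tests involved. All answers are therefore valid for the target $C_{K,X}$, and no equivalence query has succeeded. This contradiction and (1) give
$$Q+1>\frac{p^*q}{(4\lambda)^k}\ge\frac{\Lambda}{(8\kappa\lambda)^{2r+1}}\ge\frac{\Lambda}{(\log S)^\gamma}.$$

*Randomized learners.* Now all unknown components have the same bound, so $p=p^*$. The target is $C_{K,\emptyset}$ for a uniform key $K$.

The teacher maintains a set $D\subseteq[p]$, initially empty. To *evaluate* a test $(i,x,y,j)$, it computes $F_K$. If the test is a hit and $\{i,j\}\not\subseteq D$, the hit is *fresh*, and the teacher adds $i$ and $j$ to $D$.

On an output query $w$, the teacher evaluates $z(w)$ if it is defined. On an equivalence query, it takes the least $i\notin D$ and evaluates the first test given by Lemma 8. If this test is not a hit, its encoding is a counterexample, and the teacher returns it. Otherwise, the hit is fresh, and the teacher repeats with the new least $i\notin D$.

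The teacher follows this strategy until $t=p/4$ fresh hits have occurred, and answers in any valid way afterwards. Until then, $|D|<p/2$, and no equivalence query succeeds. Each query causes at most one evaluation that is not a fresh hit. A successful run therefore has $t$ fresh hits among its first $Q+1+t$ evaluations.

Fix the coins of the learner and a set $J$ of $t$ evaluation numbers. We claim that the first $t$ fresh hits occur exactly at $J$ with probability at most $\rho^t$. To see this, consider a modified teacher:

- At an evaluation outside $J$, it treats a test with $\{i,j\}\not\subseteq D$ as a non-hit without inspecting the key.
- At an evaluation in $J$, it aborts unless the test is a fresh hit. If it is one, the key values at $i$ and $j$ are recorded.

As long as the modified run has not aborted, its history imposes no condition on $K$ other than the recorded values on $D$. By Lemma 6, it passes each evaluation in $J$ with conditional probability at most $\rho$. If the first $t$ fresh hits of the real run occur exactly at $J$, the two runs coincide up to the last of them. This proves the claim.

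Summing over $J$ and averaging over the coins, the success probability is at most
$$\binom{Q+1+t}{t}\rho^t\le\Big(\frac{e\rho\,(Q+1+t)}{t}\Big)^t .$$
For this to be at least $1/2$, we need $Q+1\ge t\,\big(1/(2e\rho)-1\big)$.

If $\rho\le1/(4e)$, this gives $Q+1\ge p/(16e\rho)$, and (1) yields the theorem as before. Otherwise, $p\le q<4e(4\lambda)^k$. Then (1) gives $\Lambda\le(\log S)^\gamma$, and there is nothing to prove. ∎

### 6.4 Unknown components of different sizes

The restriction in the randomized part of Theorem 3 cannot be dropped.

**Proposition 1.** *Consider the chain $U_1\to A\to U_2$ with hidden internal wires and bounds $n_1,m,n_2$, where $n_1\le n_2$. A randomized learner with hypotheses of at most $2N$ states succeeds with probability at least $1/2$ using $O\big((n_1^2mn_2+n_2^2)\log^2N\big)$ queries.*

Take $m=n_2=n$, and let $n_1$ be a sufficiently large multiple of $\log n$. With hypotheses of polynomial size, deterministic learners then need $n^3/\mathrm{polylog}\,n$ queries by Theorem 3, while $n^2\,\mathrm{polylog}\,n$ suffice with randomization.

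*Proof.* Here $N=n_1mn_2$, and there is one region. Keep the set $V$ of consistent candidates and, separately, a list $Y$ of machines for $U_1$. Initially, $Y$ contains all of them.

The learner works in phases. During a phase, the plurality function $f$ of the uniform distribution on $V$ is fixed. By Lemma 2(a), finding a word on which $C$ and $f$ differ halves $V$. If $f$ has at most $2N$ residuals, an equivalence query either succeeds or provides such a word.

Otherwise, choose a set $Z$ of $2N$ words with distinct residuals. To *probe* a pair $(u,u')\in Z^2$ with $u\ne u'$, query $uv$ and $u'v$ for a fixed $v$ that separates their residuals. The pair is *good* if $C$ and $f$ differ on one of these words. Diagonal pairs are not good. Two distinct words that lead $C$ to the same state always form a good pair.

For $\eta\in Y$, let $Z_\eta\subseteq Z^2$ consist of the pairs that lead the composition of $\eta$ and $A$ to the same state. Let $\pi(\eta)$ be the fraction of good pairs in $Z_\eta$. By the Cauchy–Schwarz inequality,
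$$|Z_\eta|\ge|Z|^2/(n_1m)=2n_2|Z|.$$
For the true machine $\eta^*$, the same inequality shows that at least $|Z_{\eta^*}|/n_2$ of these pairs lead $C$ to the same state. Only $|Z|$ of them are diagonal, so $\pi(\eta^*)\ge1/(2n_2)$.

With a large constant $b$, the phase proceeds as follows.

1. Probe $\lceil bn_2\log N\rceil$ pairs. Draw each by choosing $\eta\in Y$ uniformly and then a uniform pair in $Z_\eta$. If one is good, halve $V$ and end the phase.
2. Otherwise, probe $\lceil bN\log N\rceil$ uniform pairs from $Z^2$. Let $\hat\pi(\eta)$ be $|Z|^2/|Z_\eta|$ times the fraction of these probes that are good and lie in $Z_\eta$. Delete from $Y$ every $\eta$ with $\hat\pi(\eta)<1/(4n_2)$.

The estimate $\hat\pi(\eta)$ has mean $\pi(\eta)$. A uniform pair is good and lies in $Z_{\eta^*}$ with probability at least $1/(2N)$. By a Chernoff bound, step 2 deletes $\eta^*$ with probability $N^{-\Omega(b)}$.

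If the average of $\pi$ over $Y$ is at least $1/(32n_2)$, step 2 is reached with probability $N^{-\Omega(b)}$. If the average is smaller, Markov's inequality shows that an expected fraction of at most $1/8$ of $Y$ survives step 2. In that case, $Y$ is at least halved with probability at least $3/4$.

The set $V$ can be halved $O(n_2\log n_2)$ times, and $Y$ can be halved $O(n_1\log n_1)$ times while it contains $\eta^*$. Take a union bound over $O(n_2\log n_2)$ phases for the two rare events, and apply Markov's inequality to the number of executions of step 2. With probability at least $1/2$, the learner finishes after $O(n_2\log n_2)$ phases, of which $O(n_1\log n_1)$ reach step 2. Adding up the probes gives the bound. ∎

## 7 Related work

The closest work is that of Abel and Reineke [1]. Their algorithm submits only compositions of the known machine with a smallest consistent tail. Our upper bounds use the freedom to submit other machines, while our lower bound applies to both kinds of hypotheses.

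Berthon et al. [6] learn transducers with side information about their domain. Larrauri and Bloem study minimization [16] and conformance testing [17] of a component whose outputs are observable. Petrenko et al. [22] developed a framework for testing embedded components, and Petrenko and Avellaneda [21] infer communicating machines by SAT solving. To our knowledge, none of these works gives nearly matching query bounds for general topologies.

Compositional learning has been studied for products with separately observable outputs [20], for interleaving systems [15], and for synchronizing systems [25], recently also with time [10]. Fujinami et al. [12] learn networks of Moore machines, but may query the components directly. Ronca et al. [24] bound the sample complexity of automata cascades in terms of their components. By Theorem 3, exact learning of a hidden chain with Mealy hypotheses of polynomial size depends on the product of the component sizes.

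Several ingredients of our proofs are known:

- Voting goes back to the halving algorithm [18], the threshold rule to [8], and sampling with an NP oracle to [7].
- Hellerstein et al. [13] characterize polynomial query complexity by certificates. Chase and Freitag [9] use Myhill–Nerode certificates to obtain bounds for automata that do not depend on counterexample length. Applied to a whole network, this gives $O(N^2n\log n)$ queries. Lemmas 3 and 4 replace the factor $N^2$ by the size of a single region.
- Our $c$-trees are a variant of the discrimination trees of Kearns and Vazirani [14].
- The lower bound follows the pattern of Angluin's approximate fingerprints [3] and uses the classical gap between randomized and exact equality testing. Placing public permutations between secret maps is reminiscent of the Even–Mansour cipher [11].

For a single unknown machine, a quadratic lower bound was already known [4].

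## 8 Discussion and future work

Under the assumptions of Theorem 3, and with hypotheses of polynomial size, $\Lambda$ determines the deterministic query complexity of gray-box learning up to polylogarithmic factors. A known component that only restricts the inputs of the unknown ones does not contribute to $\Lambda$. One that conceals their outputs contributes its full size to the product for its region. The formula also shows how much is gained, in the worst case, by making a given wire observable.

Several questions remain open. We have not closed the polylogarithmic gap, and the lower bound does not cover unknown components of less than logarithmic size. For unknown components of very different sizes, Proposition 1 shows that the randomized complexity can be smaller than $\Lambda$, but we have not determined it. Finally, all our bounds concern the worst case, and we have not evaluated the algorithm experimentally.
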